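# The Hardness of the Self-Directed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension $SDdim$ of Devulapalli and Hanneke equals the optimal number of mistakes of a self-directed learner on the worst finite pool of instances. For a finite concept class given as a table, the VC dimension, the Littlestone dimension and the self-directed mistake-bound of any one pool can all be computed in quasi-polynomial time. We ask whether the worst pool can be found as efficiently.

We show that it is NP-hard to distinguish binary classes with $SDdim\le 2$ from those with $SDdim\ge D$, for every constant $D\ge3$. The threshold $2$ is optimal, and the hardness extends to every parameter that bounds, and is bounded by, a function of $SDdim$. We also determine the cost of approximation under the Exponential Time Hypothesis. On tables of size $L$, ratio $2r$ takes time $\exp(L^{\Theta(1/r)})$, and the best ratio in quasi-polynomial time is $\Theta(\log L/\log\log L)$. Finally, the construction gives two unconditional learnability gaps. There is a class with $SDdim\le2$ whose dual has infinite $SDdim$, and on which a learner that can rank the instances but cannot see the pool may be forced to err in every round.

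## 1 Introduction

Suppose you are setting an exam for a student who may answer the questions in any order and hears the correct answer after each attempt. You want the student to slip as often as possible. Handing over the whole question bank is a poor plan, since one question can give away the answers to many others. Which questions should you leave out? Can you tell from the bank whether a hard exam is hidden in it? Does the student gain anything by reading the whole exam first?

The student is a *self-directed learner* (Goldman, Rivest and Schapire, 1993; Goldman and Sloan, 1994), and the exam is its *pool*. Early work studied the mistake-bound $M_{sd}(H,S)$ of a class $H$ on a fixed pool $S$. Devulapalli and Hanneke (2024) let the adversary choose the pool, and characterized the resulting mistake-bound by a dimension $SDdim(H)$. They were looking for a counterpart of the Littlestone dimension that depends on $H$ alone and is convenient to evaluate.

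Their definition still contains a maximum over all pools. In their exact calculations for thresholds, intervals and rectangles this maximum is harmless, because a single rule, such as taking the leftmost available point, handles every pool. Can the maximum be eliminated in general, perhaps at the price of a very coarse approximation? Our main result says that it cannot, unless P = NP.

**Theorem 1.** *For every fixed $D\ge3$, it is NP-hard to distinguish $SDdim(H)\ge D$ from $SDdim(H)\le2$, given the table of a finite binary class $H$.*

Section 2 fixes notation and reviews earlier work. Section 3 introduces our construction, and Section 4 uses it to prove Theorem 1. Section 5 derives two learnability gaps, and Section 6 treats approximation. Our contributions are the following.

- Deciding whether $SDdim(H)\ge k$ is NP-complete for each fixed $k\ge3$, while for $k\le2$ it is in P.
- Every parameter equivalent to $SDdim$, up to arbitrary functions, is NP-hard to compare with some fixed constant.
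- Seeing the pool can reduce the number of mistakes on $n$ points from $n$ to $2$.
- Finiteness of $SDdim$ is not preserved by duality.
- For every $r$, we give a $2r$-approximation of $SDdim$ in time $2^{O(L^{1/r}\log L)}$. Under the Exponential Time Hypothesis, the exponent $1/r$ is optimal up to a constant factor.

## 2 Formal Setup

### 2.1 Basic Definitions

Let $H$ be a class of concepts on an instance space $\mathcal X$. A *pool* is a finite set $S\subseteq\mathcal X$. The learner knows $H$ and $S$. In each round it chooses an unlabelled point of $S$, predicts its label, and receives the label given by an unknown target in $H$. All learners are deterministic. We write $M(H,S)$ for the optimal worst-case number of mistakes $M_{sd}(H,S)$, with $M(\emptyset,S)=-1$. Theorem 1 of Devulapalli and Hanneke (2024) states that

$$SDdim(H)=\sup_S M(H,S),$$

and the reader may take this as the definition. For binary classes, they also show in their Section 5 that $VC(H)\le SDdim(H)\le LD(H)$, where $LD$ is the Littlestone dimension, and that $SDdim(H)=1$ exactly when $VC(H)=1$.

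In computational statements, $H$ is given by its table, which has $L=|H|\cdot|\mathcal X|$ entries. Except in Section 6.1, labels are binary and we identify a concept with its set of positive points. The *trace* of $h$ on $S$ is $h\cap S$. For a class $C$, let $C_{(p,y)}$ consist of the members that give the point $p$ the label $y$.

We use three facts without comment. The value $M(C,S)$ depends only on the traces of $C$ on $S$. It does not increase when $C$ is replaced by a subclass. It is unchanged when points on which all members of $C$ agree are removed from $S$. The next lemma describes one round of play.

**Lemma 2.** *Let $k\ge0$.*

1. *If $p\in S$, $M(C_{(p,y)},S)\le k-1$ and $M(C_{(p,1-y)},S)\le k$, then $M(C,S)\le k$.*
2. *If $S\ne\emptyset$ and $M(C_{(p,y)},S)\ge k$ for all $p\in S$ and both labels $y$, then $M(C,S)\ge k+1$.*

*Proof.* For the first part, the learner chooses $p$, predicts $1-y$, and continues optimally. For the second, the adversary contradicts the first prediction and continues optimally. ∎

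When we apply the first part, we say that $C_{(p,y)}$ is *peeled off* at $p$.

### 2.2 Relation to Previous Literature

The VC and Littlestone dimensions can be computed in time $L^{O(\log L)}$. Their complexity was studied by Papadimitriou and Yannakakis (1996), Frances and Litman (1998), and Manurangsi and Rubinstein (2017). Under the randomized Gap Exponential Time Hypothesis, Manurangsi (2023a) ruled out polynomial-time $o(\log L)$-approximations of both.

Any reduction whose two outcomes are large $VC$ and small $LD$ also applies to $SDdim$. Such a reduction cannot give a lower bound beyond $L^{O(\log L)}$, and it cannot give hardness at a constant threshold. The fixed-pool value $M(H,S)$ is also computable in time $L^{O(\log L)}$. Ben-David and Eiron (1998) asked about its complexity, and Manurangsi (2023b) observed that it is unlikely to be NP-hard. The hardness in Theorem 1 therefore comes from the choice of the pool.

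Some other learning parameters are known to be NP-hard to compute exactly. These include the no-clash teaching dimension (Kirkpatrick, Simon and Zilles, 2019) and the threshold and extended threshold dimensions (Manurangsi, 2026). We know of no earlier work on computing $SDdim$, which also determines one of the regimes of self-directed apple tasting (Devale, Phillips and Ramaswami, 2026).

We build on four existing ideas.

- Ben-David, Eiron and Kushilevitz (1995) raised the self-directed mistake-bound by arranging three copies of a class in a cycle. Our product extends theirs to other digraphs.
- Goldman and Sloan (1994) showed that the mistake-bound on the full domain can be below the VC dimension, so additional points can help the learner. Our guards exploit this effect.
- Encoding a formula by a path that selects one literal per clause follows the reduction for paths avoiding forbidden pairs (Gabow, Maheshwari and Osterweil, 1976).
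- The learner in Section 6.1 extends the Halving algorithm (see Littlestone, 1988).

## 3 Guarded Cycles

We place a copy of a class at every vertex of a digraph. A pool that meets the copies all the way around a directed cycle can force one additional mistake. Some vertices, however, are watched by guards elsewhere in the digraph, whose labels reveal information about the copy at the watched vertex. If the pool meets all the guards of a vertex, the learner can break the cycle there. We arrange that a cycle can avoid this exactly when a given formula is satisfiable.

### 3.1 The Digraph of a Formula

Let $\varphi$ be a CNF formula with $m\ge1$ clauses, each having one to three literals. An *occurrence* is a clause together with one of its literals. A *conflict* is a pair $(o,o')$ of occurrences of complementary literals, with $o$ in an earlier clause than $o'$. The formula is satisfiable exactly when one can select an occurrence from each clause without selecting a conflict.

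**Definition 3.** For $q\ge2$, the digraph $G=G(\varphi,q)$, with vertex set $V$, is built as follows.

- There are *junctions* $u_0,\dots,u_m$ and a *return path* $u_m\to z_1\to\dots\to z_q\to u_0$.
- Each occurrence in clause $t$ has its own directed path from $u_{t-1}$ to $u_t$, called its *route*.
- Each conflict $(o,o')$ has its own *head* $a$ on the route of $o$, and its own *guards* $g(a,1),\dots,g(a,q)$ on the route of $o'$.
- Each head or guard $v$ is the middle vertex of its own triple $v^-\to v\to v^+$. The interior of a route consists of one new vertex followed by its triples, in any order.

We have $|V|=O(m^2q)$. Write $N(a)$ for the set of out-neighbours of $a$. Two properties are immediate.

**(G1)** The directed cycles of $G$ consist of the return path and one route for each clause.

**(G2)** Every vertex has an in-neighbour. If $b$ has several, then $b$ is a junction, and each in-neighbour $a$ is a non-head with $N(a)=\{b\}$.

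In particular, $N(a)$ is the same for all in-neighbours $a$ of $b$. We call this set $E(b)$.

### 3.2 The Guarded Product

**Definition 4.** Let $F_1,\dots,F_q$ be classes on a finite set $X$. For $a\in V$ and $j\in[q]$, put

$$\Gamma(a,j)=\begin{cases}N(a)\cup\{g(a,j)\}&\text{if $a$ is a head,}\\ N(a)&\text{otherwise.}\end{cases}$$

For $h\in F_j$, define the concept

$$\langle a,j,h\rangle=(\{a\}\times h)\cup(\Gamma(a,j)\times X).$$

The class $G[F_1,\dots,F_q]$ on $V\times X$ consists of these concepts, the empty concept, and the full concept $\mathbf 1=V\times X$.

We call $\{b\}\times X$ the *block* of $b$. The concept $\langle a,j,h\rangle$ copies $h$ on the block of $a$ and is constant on every other block. When $a$ is a head, the blocks of its guards display the index $j$.

### 3.3 Scans

Our upper bounds are proved by induction, and the induction needs a learner that begins in a particular way.

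**Definition 5.** Given a linear order on a pool $S$ and a point $x\in S$, let $C[x]$ consist of the concepts in $C$ whose first positive point in $S$ is $x$. The order is a *$c$-scan* for $C$ if $M(C[x],S)\le c-1$ for all $x\in S$. The class $C$ is *$c$-scannable* if every pool has a $c$-scan.

A $c$-scannable class has $SDdim\le c$: follow the scan, predict $0$ until the first mistake, and then play optimally. Subclasses of $c$-scannable classes are $c$-scannable. The following lemma, proved in Appendix A, lets us absorb concepts that come from outside a block.

**Lemma 6.** *Let $k\ge1$ and $M(K,S)\le k$. Suppose that all members of $K$ agree outside a set $B$, and that one of them contains $B$. Then $M(K\cup\{e_1,e_2\},S)\le k$ for any two concepts $e_1,e_2\supseteq B$.*

## 4 Main Results

Let $X_1$ be a single point and $H_1=\{\emptyset,X_1\}$. Given $H_i=\{h_1,\dots,h_q\}$ on $X_i$, let $G_i=G(\varphi,q)$ have vertex set $V_i$, and put

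$$X_{i+1}=V_i\times X_i,\qquad H_{i+1}=G_i[\{h_1\},\dots,\{h_q\}].\tag{1}$$

Theorem 1 follows from the NP-hardness of 3SAT and the next result.

**Theorem 7.** *If $\varphi$ is satisfiable, then $SDdim(H_D)\ge D$. Otherwise $H_D$ is $2$-scannable. For fixed $D$, the table of $H_D$ can be computed in time polynomial in $m$.*

We treat the satisfiable case first.

**Lemma 8.** *If $\varphi$ is satisfiable, there is a non-empty $T\subseteq V$ with the following property. Let $C\subseteq G[F_1,\dots,F_q]$, let $\emptyset\ne S\subseteq X$, and let $k\ge0$. For $a\in T$, put*

$$C^a=\{h:\ h\in F_j\text{ and }\langle a,j,h\rangle\in C\text{ for some }j\}.$$

*If $M(C^a,S)\ge k$ for every $a\in T$, then $M(C,T\times S)\ge k+1$.*

*Proof.* Select one occurrence per clause without a conflict, and let $T$ be the vertex set of the corresponding cycle. No head in $T$ has a guard in $T$. Hence $\Gamma(a,j)\cap T=\{\mathrm{next}(a)\}$ for all $a\in T$ and all $j$, where $\mathrm{next}$ denotes the successor on the cycle.

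Fix $a\in T$. On the pool $T\times S$, the members of $C$ of the form $\langle a,j,h\rangle$ agree outside the block of $a$, and they reproduce $C^a$ inside it. They therefore form a subclass with mistake-bound at least $k$.

Now take any $(b,x)\in T\times S$. The subclass belonging to the predecessor of $b$ labels this point $1$. The subclass belonging to $\mathrm{next}(b)$ labels it $0$, since the cycle has more than two vertices. Lemma 2 completes the proof. ∎

The unsatisfiable case is the core of the argument. We state it in a form that also serves Section 6.

**Lemma 9.** *Let $\varphi$ be unsatisfiable and $c\ge2$. Suppose that*

- *$F=F_1\cup\dots\cup F_q$ is $c$-scannable and contains the concept $X$;*
- *each $F_j$ has $SDdim(F_j)\le c-2$, and either has exactly one member or contains $X$.*

*Then $G[F_1,\dots,F_q]$ is $c$-scannable.*

*Proof.* Fix a non-empty pool $S\subseteq V\times X$. Put $S_b=\{x:(b,x)\in S\}$ and $P=\{b:S_b\ne\emptyset\}$.

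**Step 1: breaking the cycles.** Call a head *covered* if all its guards are in $P$. Let $G'$ be the subgraph induced by $P$, with the arcs leaving covered heads deleted.

By (G1), a cycle of $G'$ would select one occurrence per clause, and so would select a conflict. The head of that conflict and all its guards would lie on the cycle. The head would then be covered, and its outgoing arc would have been deleted. Thus $G'$ is acyclic.

**Step 2: choosing where to start.** Define the *side set* of a vertex $b$ by

$$Z(b)=\begin{cases}\{g(a,1),\dots,g(a,q)\}&\text{if $b\in\{a,a^+\}$ for a head $a$,}\\ \{a,a^+\}&\text{if $b$ is a guard of $a$,}\\ \emptyset&\text{otherwise.}\end{cases}$$

If $Z(b)\ne\emptyset$, then $E(b)=\{b\}$. Let $W(b)$ consist of $Z(b)$, the vertex $b$, and the in- and out-neighbours of $b$. A head and its guards lie on different routes, so

$$g^-,g^+\notin W(a)\cup W(a^+)\quad\text{whenever $g$ is a guard of $a$.}\tag{2}$$

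Call a source $b$ of $G'$ *good* if one of the following holds:

- **(α)** $Z(b)\cap P=\emptyset$;
- **(β)** $Z(b)\ne\emptyset$ and $P\not\subseteq W(b)$;
- **(γ)** $b$ is a guard of a head $a$, and $P\subseteq\{b,a,a^+\}$.

We claim that a good source exists. Take any source $b$ and suppose that it is not good. Then $Z(b)\cap P\ne\emptyset$ and $P\subseteq W(b)$.

Suppose first that $b\in\{a,a^+\}$ for a head $a$. Choose a guard $g\in P$ of $a$. By (2), neither $g^-$ nor $g^+$ is in $P$. So $g$ is a source, and it satisfies (β) or (γ).

Otherwise $b$ is a guard of a head $a$. As $b$ is a source and $b^-$ is not a head, we have $b^-\notin P$. Hence $P\subseteq\{b,b^+,a,a^+\}$, and $b^+\in P$ because (γ) fails. Let $b'=a$ if $a\in P$, and let $b'=a^+$ otherwise. Then $b'$ is a source, and it satisfies (β) by (2). This proves the claim.

Order $P$ topologically for $G'$, starting with a good source. Order $S$ block by block, using a $c$-scan of $S_b$ for $F$ within the block of $b$. We show that this order is a $c$-scan.

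Fix $p=(b,x)\in S$. Let $C$ consist of the concepts of the product whose first positive point in $S$ is $p$, and put $C^\circ=C\setminus\{\mathbf 1\}$.

**Step 3: $M(C^\circ,S)\le c-1$.** With $F[x]$ defined by the chosen scan of $S_b$, put

$$K=\{(\{b\}\times h)\cup(N(b)\times X):h\in F[x]\},\qquad e=E(b)\times X.$$

The members of $K$ agree outside the block of $b$, so $M(K,S)\le c-1$. Each member $\langle a,j,h\rangle$ of $C^\circ$ has one of three types:

- **(I)** $a=b$, in which case $h\in F[x]$;
- **(II)** $a$ is an in-neighbour of $b$;
- **(III)** $a$ is a head and $b=g(a,j)$.

Concepts of types II and III contain the whole block of $b$, as does $\mathbf 1$. They can therefore belong to $C$ only if $x$ is first in $S_b$. In that case $X\in F[x]$, so Lemma 6 applies to $K$ with $B$ the block of $b$ and $k=c-1$.

Call a point of $S\cap(Z(b)\times X)$ a *side point*. The members of $C^\circ$ that contain a given side point all have the form $\langle a,j,\cdot\rangle$ for a single pair $(a,j)$. Indeed, if $b\in\{a,a^+\}$, then the side point lies in the block of some $g(a,j)$, and this fixes $j$. If $b=g(a,j)$, then only concepts of type III meet the blocks of $a$ and $a^+$.

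These members agree outside the block of $a$, so their mistake-bound is at most $SDdim(F_j)\le c-2$. We may thus peel them off, one side point at a time. Consider a remaining concept $\langle a,j,h\rangle$. It contains no side point.

- If it has type I, it differs from a member of $K$ at most on the block of one guard of $b$. That block misses $S$, so the two traces coincide.
- If it has type III, it equals $e=\{b\}\times X$ outside the blocks of $a$ and $a^+$. So it has the trace of $e$.
- Suppose it has type II. If $a$ is a head, then $g(a,j)\notin P$, so $a$ is not covered. Whether or not $a$ is a head, it follows that either $a\notin P$ or $a\to b$ is an arc of $G'$. In the latter case $a$ precedes $b$. Since $p$ is the first positive point, $h\cap S_a=\emptyset$ in both cases. So the concept has the trace of $e$.

If only type I remains, all remaining traces are traces of $K$. Otherwise they are traces of $K\cup\{e\}$, and Lemma 6 applies. In both cases the remainder has mistake-bound at most $c-1$, and hence so does $C^\circ$.

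**Step 4: the full concept.** If $\mathbf 1\notin C$, we are done. Otherwise $p$ is the first point of $S$, so $b$ is good.

In case (α) there are no side points. By Step 3, all traces of $C$ are traces of $K\cup\{e,\mathbf 1\}$, and Lemma 6 applies.

In case (β), every member of $C^\circ$ is contained in $W(b)\times X$, but some point of $S$ lies outside this set. At that point we peel off $\mathbf 1$ alone, which leaves $C^\circ$.

In case (γ), write $b=g(a,j)$. If $X\in F_j$, then $\langle a,j,X\rangle$ contains $S$. It belongs to $C^\circ$ and has the trace of $\mathbf 1$, so $M(C,S)=M(C^\circ,S)$.

Otherwise $F_j=\{h\}$. The concepts of type I belong to $K$. Those of type II have the trace of $e$, which is also a trace of $K$ because $b^+\notin P$. All traces of $C$ are therefore traces of $K\cup\{\langle a,j,h\rangle,\mathbf 1\}$, and Lemma 6 applies. ∎

*Proof of Theorem 7.* The class $H_1$ is $2$-scannable, and $M(H_1,X_1)=1$. If $\varphi$ is satisfiable, Lemma 8 with $C=H_{i+1}$ raises the lower bound by one at each level. If it is not, Lemma 9 with $c=2$ applies at each level, since $X_i\in H_i$ and a class with one member has dimension $0$.

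Finally, $|V_i|=O(m^2|H_i|)$, $|H_{i+1}|\le|V_i||H_i|+2$ and $|X_{i+1}|=|V_i||X_i|$. Each level thus takes time polynomial in $m$ and the size of the previous level. ∎

**Corollary 10.** *For binary classes, deciding whether $SDdim(H)\ge k$ is in P for $k\le2$, and is NP-complete for every fixed $k\ge3$.*

*Proof.* For $k\le2$, the condition is equivalent to $VC(H)\ge k$ by the facts in Section 2.1. For $k\ge3$, hardness follows from Theorem 1. A pool $S$ with $M(H,S)\ge k$ is a certificate, and Appendix B verifies it in polynomial time. ∎

The difficulty does not depend on how the dimension is defined.

**Corollary 11.** *Let $\Delta$ assign a natural number to each finite binary class. Suppose that some non-decreasing $f:\mathbb N\to\mathbb N$ satisfies $\Delta(H)\le f(SDdim(H))$ and $SDdim(H)\le f(\Delta(H))$ for all non-empty $H$. Then deciding whether $\Delta(H)>f(2)$ is NP-hard.*

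*Proof.* Apply Theorem 1 with $D=f(f(2))+3$. If $SDdim(H)\le2$, then $\Delta(H)\le f(2)$. If $SDdim(H)\ge D$, then $\Delta(H)>f(2)$. ∎

Unless P = NP, this excludes every dimension whose value $k$ is witnessed by a subtable of size depending only on $k$, such as a shattered set or a Littlestone tree.

## 5 Examples and Learnability Gaps

We now turn to consequences that need no complexity assumption. Apply (1) to the unsatisfiable formula $v\wedge\neg v$. Take the spaces $X_i$ to be disjoint, and let $H_\infty=\bigcup_iH_i$, viewed as a class of subsets of $\bigcup_iX_i$.

A concept with a positive point in $X_i$ belongs to $H_i$. Concatenating the scans from Theorem 7 therefore gives a $2$-scan of any pool, so $SDdim(H_\infty)\le2$.

### 5.1 Blind Learners vs $M_{sd}$

A *blind learner* is not shown the pool. In each round it submits a linear order of the whole instance space, which may depend on the history. It receives the first unlabelled point of the pool in that order, predicts, and sees the label. This is the learning analogue of an adaptive priority algorithm (Borodin, Nielsen and Rackoff, 2003).

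**Example 1: Thresholds.** For the concepts $\{x:x<t\}$, order the line from left to right. Predict $1$ until the first mistake and $0$ afterwards.

**Example 2: Axis-aligned rectangles.** For each of the $2d$ coordinate directions in turn, order the points from the outside inwards and predict $0$ until a mistake occurs. After that mistake, all remaining points lie on the inner side of the corresponding face. After $2d$ mistakes, all remaining points are positive.

These blind learners attain the values of $SDdim$ computed by Devulapalli and Hanneke (2024). In general the gap is as large as possible.

**Theorem 12.** *For every blind learner and every $n\ge1$, there are a pool of $n$ points and a target in $H_\infty$ on which the learner makes $n$ mistakes.*

*Proof.* We prove by induction on $n$ that every blind learner on $X_n$ can be defeated with a target in $H_n$. The case $n=1$ is clear.

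Given a blind learner on $X_{n+1}$, let $p=(b,x)$ be the first point of its first order. Let $y$ be the opposite of its prediction on receiving $p$. There is a vertex $a\ne b$ such that every concept $\langle a,j,h_j\rangle$ gives $p$ the label $y$. For $y=1$, take an in-neighbour of $b$. For $y=0$, take $u_m$ or $z_q$: the sets $\{u_m,z_1\}$ and $\{z_q,u_0\}$ are disjoint, so one of them misses $b$.

After receiving $(p,y)$, the learner induces a blind learner on the block of $a$. By induction, it errs on all of some $n$-point pool $S'\subseteq X_n$ for some target $h_j\in H_n$. Use the pool $\{p\}\cup(\{a\}\times S')$ and the target $\langle a,j,h_j\rangle$. The point $p$ is served first, and all $n+1$ predictions are wrong. ∎

### 5.2 A Class vs Its Dual

The dual class $H^*$ has instance space $H$ and concepts $x^*=\{h:x\in h\}$. Finiteness of the VC dimension passes to the dual (Assouad, 1983). So does finiteness of the Littlestone dimension, for which Hatami and Lalov (2026) give a single-exponential bound. Although $SDdim$ lies between these two dimensions, it behaves differently.

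**Theorem 13.** $SDdim(H_\infty^*)=\infty$.

*Proof.* Define pools $R_1=H_1$ and $R_{i+1}=\{\langle a,j,h_j\rangle:a\in V_i,\ h_j\in R_i\}$. We show that $M(H_i^*,R_i)\ge i-1$. This is clear for $i=1$.

For $b\in V_i$, consider the subclass $Q_b=\{(b,x)^*:x\in X_i\}$ of $H_{i+1}^*$. On the instances $\langle b,j,h_j\rangle$ with $h_j\in R_i$, it reproduces $H_i^*$ on $R_i$. Its members agree on every other instance of $R_{i+1}$. Hence $M(Q_b,R_{i+1})\ge i-1$.

An instance $\langle a,j,h_j\rangle$ is labelled $1$ by all of $Q_b$ when $b\in N(a)$. It is labelled $0$ by all of $Q_b$ when $b\notin\{a\}\cup\Gamma(a,j)$. Vertices of both kinds exist, so Lemma 2 gives $M(H_{i+1}^*,R_{i+1})\ge i$. Finally, every trace of $H_i^*$ on $R_i$ is a trace of $H_\infty^*$. ∎

## 6 Approximation Setting

Theorem 1 rules out constant ratios in polynomial time unless P = NP. We now determine how much time they need. A *$\rho$-approximation* outputs a number $s$ with $s\le SDdim(H)\le\rho s$. We use the Exponential Time Hypothesis (ETH) through the following consequence: 3SAT on $m$ clauses has no $2^{o(m)}$-time algorithm (Impagliazzo, Paturi and Zane, 2001).

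**Theorem 14.** *Fix an integer $r\ge1$ and a real $\lambda>1$.*

1. *$SDdim$ has a $2r$-approximation in time $2^{O(L^{1/r}\log L)}$. Under ETH, it has none in time $2^{O(L^{1/(33r)})}$.*
2. *$SDdim$ has an $O(\log L/\log\log L)$-approximation in time $2^{O(\log^\lambda L)}$. Under ETH, this ratio is optimal for that running time, up to a factor depending only on $\lambda$.*

*The algorithms work for any number of labels, and the lower bounds hold for binary classes.*

### 6.1 Approximation by Small Pools

For $N\ge1$, let $s_N$ be the maximum of $M(H,R)$ over pools $R$ with at most $N$ points. Our algorithm outputs $s_N$, together with a pool attaining it. Its guarantee comes from a learner that uses strategies for small pools to learn large ones.

**Lemma 15.** *For every finite non-empty class $H$, with any label set,*

$$SDdim(H)<(s_N+1)\left(1+\lfloor\log_{N+2}|H|\rfloor\right).$$

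*Proof.* Fix a pool. The learner works in phases. At the start of a phase, let $C$ be the set of concepts consistent with the history. Call a subclass *large* if it has more than $|C|/(N+2)$ members. The phase has three steps.

1. Start with the partition $\{C\}$ and with $R=\emptyset$. While some part $Q$ and unlabelled point $x$ have $Q_{(x,y)}$ large for two labels $y$, split $Q$ by the label of $x$ and add $x$ to $R$.
2. Label $R$ using an optimal learner for $(H,R)$. The surviving concepts lie in a single part $Q$.
3. Go through the remaining points until the next mistake. At $x$, predict the label $y$ for which $Q_{(x,y)}$ is large. If there is none, predict arbitrarily.

Each split increases the number of large parts. This number starts at $1$ and never exceeds $N+1$. Hence $|R|\le N$, and step 2 costs at most $s_N$ mistakes.

In step 3, at most one label is large at each point. A mistake there leaves at most $|C|/(N+2)$ consistent concepts. The target always survives, so at most $t=\lfloor\log_{N+2}|H|\rfloor$ phases end with such a mistake. Including a last phase that exhausts the pool, the total is at most $t(s_N+1)+s_N$. ∎

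*Proof of the upper bounds in Theorem 14.* There are at most $(|\mathcal X|+1)^N$ pools of size at most $N$. Each has at most $2^N|H|$ realizable partial labellings, so dynamic programming computes $s_N$ in time $L^{O(N)}$.

If $s_N=0$, all concepts coincide and $SDdim(H)=0$. Otherwise $s_N+1\le2s_N$, and Lemma 15 gives the ratio $2(1+\lfloor\log_{N+2}|H|\rfloor)$. Take $N=\lceil|H|^{1/r}\rceil$ for the first part and $N=\lceil\log^{\lambda-1}L\rceil$ for the second. ∎

### 6.2 Lower Bound

Construction (1) gives each head one guard per concept, so its size is doubly exponential in $D$. For a tight bound we use only $D$ guards per head. The $j$-th guard will reveal that the target avoids the vertex $z_j$ at every level. This breaks the cycles at all lower levels at once.

Let $D\ge2$ and $G=G(\varphi,D)$. Let $Y_1$ be a single point, and put $Y_{i+1}=V\times Y_i$. For $j\in[D]$, define $F_1^j=\{\emptyset,Y_1\}$ and

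$$F_{i+1}^j=\{\langle a,j,h\rangle:a\in V\setminus\{z_j\},\ h\in F_i^j\}\cup\{\emptyset,Y_{i+1}\}.$$

Put $B_i=\bigcup_jF_i^j$, so that $B_{i+1}\subseteq G[F_i^1,\dots,F_i^D]$. By induction, $|F_i^j|\le2|V|^{i-1}$. The table of $B_D$ therefore has size

$$L\le2D|V|^{2D-2},\qquad\text{where }|V|=O(m^2D),\tag{3}$$

and it can be computed in time polynomial in this bound.

**Lemma 16.** *For every $\varphi$, each class $F_i^j$ is $2$-scannable.*

*Proof.* The case $i=1$ is clear. For the inductive step, order $V$ by listing $z_{j+1},\dots,z_D$, then the junctions and routes clause by clause in the direction of their arcs, and finally $z_1,\dots,z_j$. Every $a\ne z_j$ precedes all of $\Gamma(a,j)$. If $a$ is a head, then $a^+$ also precedes $g(a,j)$, since guards belong to later clauses than their heads.

Order a given pool $S\subseteq Y_{i+1}$ block by block, using $2$-scans for $F_i^j$ inside the blocks. Fix $p=(b,x)\in S$ and put

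$$K=\{\langle b,j,h\rangle:h\in F_i^j[x]\},\qquad e=\Gamma(b',j)\times Y_i,$$

where $b'$ is an in-neighbour of $b$. By (G2), $e$ does not depend on the choice of $b'$. The members of $K$ agree outside the block of $b$, so $M(K,S)\le1$.

A member of $F_{i+1}^j[p]$ outside $K\cup\{\mathbf 1\}$ has the form $\langle a,j,h\rangle$ with $a\ne z_j$ and $b\in\Gamma(a,j)$. It has no positive point of $S$ in the block of $a$, which comes before $p$. If $b=g(a,j)$, the same holds for the block of $a^+$. In either case it has the trace of $e$.

Such a member, or $\mathbf 1$, can occur only if $p$ is the first point of $S$ in its block. Then $Y_i\in F_i^j[x]$, and Lemma 6 gives $M(K\cup\{e,\mathbf 1\},S)\le1$. ∎

**Lemma 17.** *If $\varphi$ is satisfiable, then $SDdim(B_D)\ge D$. Otherwise $SDdim(B_D)\le4$.*

*Proof.* Suppose that $\varphi$ is unsatisfiable. Each $F_i^j$ contains $Y_i$ and has dimension at most $2$ by Lemma 16. Lemma 9 with $c=4$ then shows by induction that each $B_i$ is $4$-scannable.

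Suppose that $\varphi$ is satisfiable. Take $T$ from Lemma 8, and put $S_1=Y_1$ and $S_{i+1}=T\times S_i$. We claim that

$$M\Big(\bigcup_{j\in J}F_i^j,\ S_i\Big)\ge i\qquad\text{for all }J\subseteq[D]\text{ with }|J|\ge i.$$

This holds for $i=1$. Let $|J|\ge i+1$ and $C=\bigcup_{j\in J}F_{i+1}^j$. For each $a\in T$, at least $i$ indices $j\in J$ have $z_j\ne a$, and $C^a$ contains $F_i^j$ for all of them. Thus $M(C^a,S_i)\ge i$, and Lemma 8 proves the claim. Now take $i=D$ and $J=[D]$. ∎

*Proof of the lower bounds in Theorem 14.* By Lemma 17, an approximation with ratio less than $D/4$ decides $\varphi$: its output on $B_D$ exceeds $4$ exactly when $\varphi$ is satisfiable.

For the first part, take $D=8r+1$. By (3), $L=O(m^{32r})$. An algorithm with the stated running time would solve 3SAT in time $2^{O(m^{32/33})}$, contrary to ETH.

For the second part, take $m$ large and $D=\lceil m^{1/(2\lambda)}\rceil$. By (3), $\log L\le\Lambda:=\kappa D\log m$ for an absolute constant $\kappa\ge1$. Building the table and running the algorithm take time $2^{O(\Lambda^\lambda)}=2^{o(m)}$. Since $\log\Lambda\ge(\log m)/(2\lambda)$, we have

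$$\frac{\log L}{\log\log L}\le\frac{\Lambda}{\log\Lambda}\le2\lambda\kappa D.$$

So ETH excludes the ratio $\varepsilon\log L/\log\log L$ for every $\varepsilon<1/(8\lambda\kappa)$. ∎

The tight lower bound has threshold $4$, whereas Theorem 1 has the optimal threshold $2$.

**Open Problem 1.** Under ETH, does distinguishing $SDdim\le2$ from $SDdim\ge D$ also require time $\exp(L^{\Omega(1/D)})$?

## Appendix A. Proof of Lemma 6

Choose $f\in K$ with $f\supseteq B$, and let $A_i$ be the set of points of $S$ where $e_i$ and $f$ differ. These points lie outside $B$, so at each of them $e_i$ disagrees with every member of $K$. By symmetry, assume that $A_1=A_2$ or $A_1\not\subseteq A_2$.

If $A_1=A_2$, then $e_1$ has the trace of $e_2$ and can be discarded. Otherwise, at a point of $A_1\setminus A_2$, the concept $e_1$ disagrees with all of $K\cup\{e_2\}$. We peel it off there, which is allowed because a single concept has mistake-bound $0\le k-1$.

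If $A_2=\emptyset$, then $e_2$ has the trace of $f$ and can be discarded. Otherwise we peel it off at a point of $A_2$. What remains is $K$, and $M(K,S)\le k$. ∎

## Appendix B. Testing a Fixed Pool

For completeness, we decide whether $M(C,S)\le t$, for $t\ge0$, in time $L^{O(t+1)}$.

1. Accept if $C$ has at most one trace on $S$. Otherwise, reject if $t=0$.
2. Using recursive calls, look for a point $p\in S$ on which the members of $C$ disagree and a label $y$ with $M(C_{(p,y)},S)\le t-1$. Reject if there is no such pair.
3. Replace $C$ by $C_{(p,1-y)}$ and return to step 1.

If $M(C,S)\le t$, a pair as in step 2 exists: take the first point of disagreement chosen by an optimal learner, and the opposite of its prediction. For any such pair, $M(C,S)\le t$ holds exactly when $M(C_{(p,1-y)},S)\le t$, by Lemma 2 and monotonicity in the class. The procedure is therefore correct.

Each repetition makes one more point constant, so there are at most $|S|$ repetitions. Each makes at most $2|S|$ recursive calls with parameter $t-1$, which gives the stated time. ∎
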